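# Non-convex Semidefinite Relaxations for Neural Network Verification Need Almost One Cut per Input in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Zheng, and Lomuscio (2023) tighten the layer-based semidefinite program (SDP) for ReLU network verification with non-convex cuts. Each cut forces one affine function of the inputs and neuron values to have zero variance. We determine, to first order, how many such cuts are needed in the worst case. The cuts may have arbitrary real coefficients and may be tailored to the instance. The SDP may be replaced by level $d$ of the Lasserre hierarchy, strengthened with products of multi-neuron inequalities. We construct a polynomial-size network with $n$ inputs and two hidden layers whose objective always lies in $[1/10,8]$, while every choice of $n-O(d)$ cuts yields the trivial bound $0$. With one hidden layer, $n-O(d+\sqrt n)$ cuts can still leave an inverse-polynomial relative gap. Since $n$ cuts always suffice, the worst-case number is $(1-o(1))n$ at every depth whenever $d=o(n)$. The restriction to inputs and neuron values is essential: if binary activation variables and their McCormick inequalities are added, one cut per layer is exact.

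## Introduction

Verifying a neural network (NN) amounts to proving that an output margin stays positive on a set of inputs. Complete methods decide this question exactly, for example by mixed-integer programming (Tjeng, Xiao, and Tedrake 2019). Incomplete methods bound the margin from below by solving a relaxation. The limits of the linear relaxations are well studied. Salman et al. (2019) identified a barrier for single-neuron relaxations, and Mao, Zhang, and Vechev (2026) extended it to multi-neuron relaxations.

Semidefinite program (SDP) relaxations also keep track of products of neurons (Raghunathan, Steinhardt, and Liang 2018). They can be decomposed by layers (Batten et al. 2021), strengthened by the reformulation-linearisation technique (RLT) (Lan, Zheng, and Lomuscio 2022), and lifted to higher levels of the hierarchy of Lasserre (2001). Tightness is known for some structured one-layer networks (Azuma, Kim, and Yamashita 2026), but the basic SDP is usually loose on deeper ones (Zhang 2020).

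A further option is to give up convexity. The constraint $v^\mathsf{T}(P-\mathbf{x}\mathbf{x}^\mathsf{T})v=0$ restores the rank-one condition on the lifted matrix $P$ along one direction $v$. We call it a *zero-variance cut*, or simply a *cut*. Luo, Bai, and Peng (2019) impose one cut along the objective. Ma and Sojoudi (2020) argue informally that this cut is often ineffective, and approximate many cuts by secants. Lan, Zheng, and Lomuscio (2023) impose one cut per layer, solve the resulting problem with their algorithm `IterSDP`, and report clear gains on benchmarks. It is then natural to ask how much more could be gained from better directions, more cuts, or a stronger underlying SDP.

In this paper we show that, in the worst case, these improvements do not avoid the need for almost one cut per input. We allow any cuts that are affine in the inputs and neuron values, on top of a strengthened level-$d$ relaxation. With $n$ inputs and two hidden layers, $n-O(d)$ cuts may give no improvement over interval arithmetic, although the gap is a constant fraction of the range of the objective (Theorem 5). With one hidden layer, $n-O(d+\sqrt n)$ cuts may fail to verify a robust instance of inverse-polynomial relative margin (Theorem 8). For $d=o(n)$, both bounds match to first order the $n$ cuts that fix every input. We are not aware of an earlier lower bound that covers both arbitrary cuts and higher levels.

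The proofs start from the sum-of-squares lower bound of Grigoriev (2001) and Schoenebeck (2008). That bound does not suffice by itself, because a single cut defeats it on Boolean variables, as in Proposition 3. The new ingredient is a way to use the continuity of the inputs. Given $k$ cuts, we let most inputs compensate for the fluctuations of a hard Boolean instance placed on the others. For two hidden layers, this uses at most $k$ compensating inputs and requires no control over the coefficients of the cuts.

## Preliminaries

We write $[N]=\{1,\dots,N\}$, denote the unit vectors by $e_i$, and use $\|\cdot\|$ for the Euclidean and spectral norms. The symbols $c_1,c_2$ denote absolute constants.

A network with $n$ inputs and $L$ hidden layers computes $x_{i+1}=\mathrm{ReLU}(W_ix_i+b_i)$ for $0\le i<L$. Its input $x_0$ ranges over a box. We call $\mathbf{x}=(x_0,\dots,x_L)$ an *execution* and let $\mathcal G$ be the set of all executions. An *instance* consists of a network, a box and an affine function $F$ of $x_L$. It is *robust* if

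$$
\gamma^*:=\min_{\mathbf{x}\in\mathcal G}F(\mathbf{x})
$$

is positive. Rescaling the input coordinates turns any box into the $\ell_\infty$ ball $[0,1]^n$ and preserves all relaxations below.

A *clause* $C$ on $s\in\{\pm1\}^r$ has three distinct indices $a_1,a_2,a_3$ and three signs $\varepsilon_1,\varepsilon_2,\varepsilon_3$. The indicator that $s$ violates it is

$$
\chi_C(s)=\prod_{m=1}^3\frac{1-\varepsilon_ms_{a_m}}2 .
$$

A *pseudo-expectation of degree $2D$* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2D$ on $\{\pm1\}^r$. It satisfies $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[q^2]\ge0$ whenever $\deg q\le D$.

We use the following theorem of Grigoriev (2001) and Schoenebeck (2008). For all large $r$ there is a system of $O(r)$ equations $s_as_bs_c=\pm1$, each on three distinct variables, with two properties. Every assignment violates at least $2/5$ of the equations. Some pseudo-expectation of degree $\Omega(r)$ gives every left-hand side its prescribed value.

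**Lemma 1.** *There is an integer $c_1$ such that, for every $d\ge1$ and $r=c_1d$, there are a list $\Phi$ of $O(r)$ clauses and a pseudo-expectation of degree $12d$ with the following properties:*

1. *Every $s\in\{\pm1\}^r$ violates at least $|\Phi|/10$ clauses.*
2. *$\tilde{\mathbb E}[\chi_C]=0$ for all $C\in\Phi$.*

*Proof.* Replace each equation by the four clauses that exclude its violating assignments. An assignment that violates the equation violates exactly one of them. The four functions $\chi_C=\chi_C^2$ have non-negative pseudo-expectations, and these sum to zero. □

From now on $r$, $\Phi$ and $\tilde{\mathbb E}$ are as in Lemma 1.

## Non-convex SDP Relaxations and a Higher-order Enhancement

**Non-convex Layer SDP.** The layer SDP (Batten et al. 2021) has one matrix $P_i\succeq0$ for each $i<L$. This matrix stands for $\mathbf{x}_i\mathbf{x}_i^\mathsf{T}$, where $\mathbf{x}_i=(1,x_i,x_{i+1})$. Consecutive matrices agree on their shared entries. Write $P[p]$ for the linearisation of a quadratic polynomial $p$, with $P[1]=1$. The SDP minimises $P[F]$. For each neuron $y$ with pre-activation $\hat y$ it imposes the triangle relaxation and

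$$
P[y]\ge0,\qquad P[y-\hat y]\ge0,\qquad P[y(y-\hat y)]=0. \tag{1}
$$

For each input or neuron $y$, with valid bounds $\underline y\le y\le\overline y$, it imposes $P[(y-\underline y)(\overline y-y)]\ge0$. This implies $\underline y\le P[y]\le\overline y$.

On affine functions of $\mathbf{x}_i$, the form $\mathrm{Cov}(g,h)=P[gh]-P[g]P[h]$ is positive semidefinite. A cut is a constraint $\mathrm{Var}(g):=\mathrm{Cov}(g,g)=0$. It implies $\mathrm{Cov}(g,h)=0$ for all $h$. Lan, Zheng, and Lomuscio (2023) add the $L$ cuts $\mathrm{Var}(v_i^\mathsf{T}\mathbf{x}_i)=0$.

Two simple upper bounds set the scale for our results. The first is closely related to the collinearity criterion of Zhang (2020).

**Proposition 2.** *The layer SDP with one cut on each of the $n$ inputs has value $\gamma^*$.*

*Proof.* If $\mathrm{Var}(\hat y)=0$, then (1) gives $\mathrm{Var}(y)=P[y](P[\hat y]-P[y])\le0$. Hence $\mathrm{Var}(y)=0$ and $P[y]=\mathrm{ReLU}(P[\hat y])$. By induction over the layers, the first moments form an execution. Conversely, every execution is feasible. □

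For the second bound, give each neuron $y$ an activation bit $\pi$, and extend $P_i$ by the bits of layer $i+1$. Let $U$ bound all $|\hat y|$. Impose

$$
P[\pi^2]=P[\pi],\qquad P[y]\le U P[\pi],\qquad P[y-\hat y]\le U(1-P[\pi]). \tag{2}
$$

For bits in the same layer, impose the McCormick inequalities

$$
0\le P[\pi\pi']\le P[\pi],\qquad 0\le P[(1-\pi)\pi']\le1-P[\pi]. \tag{3}
$$

The next argument adapts the geometric weights used to prove the hardness of quadratic programming with one negative eigenvalue (Pardalos and Vavasis 1991; Matsui 1996; see also Chen and Xia 2026).

**Proposition 3.** *The layer SDP extended by (2) and (3), with the single cut $\mathrm{Var}(\sum_j2^j\pi_j)=0$ on the bits of each layer, has value $\gamma^*$.*

*Proof.* Let $p=P[\pi]$. By (3),

$$
|\mathrm{Cov}(\pi,\pi')|=\big|(1-p)P[\pi\pi']-pP[(1-\pi)\pi']\big|\le p(1-p)=\mathrm{Var}(\pi).
$$

If $j$ were the largest index in a layer with $\mathrm{Var}(\pi_j)>0$, we would have

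$$
0=\mathrm{Cov}\Big(\pi_j,\sum_i2^i\pi_i\Big)\ge\Big(2^j-\sum_{i<j}2^i\Big)\mathrm{Var}(\pi_j)>0 .
$$

So every $P[\pi]$ is $0$ or $1$. By (1) and (2), the first moments form an execution. Conversely, every execution is feasible together with its activation pattern. □

Proposition 3 is a reformulation and gives no efficient algorithm. It shows that a lower bound on the number of cuts must use more than the hardness of a Boolean problem. We now return to the original variables.

**Higher-order Enhancement.** An affine function $h$ of $\mathbf{x}$ is *valid* if $h\ge0$ on $\mathcal G$. Its *width* $\omega(h)$ is the number of coordinates of $x_L$ that occur in it, or $1$ if none occurs. Inputs and earlier layers do not count towards the width.

Let $g=(g_1,\dots,g_k)$ be any affine map of $\mathbf{x}$. We optimise over linear functionals $\mathcal L$ on the polynomials in $\mathbf{x}$ of degree at most $2d$:

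$$
\begin{aligned}
\gamma_d(g):=\inf\ &\mathcal L[F]\\
\text{subject to }\ &\mathcal L[1]=1,\quad \mathcal L[p]=0\ \text{ if $p$ vanishes on }\mathcal G, &&\text{(4a)}\\
&\mathcal L[p^2h_1\cdots h_j]\ge0, &&\text{(4b)}\\
&\mathcal L[g_i^2]=\mathcal L[g_i]^2,\quad i\in[k]. &&\text{(4c)}
\end{aligned}
$$

Here (4b) ranges over all $j\ge0$, all polynomials $p$ and all valid $h_1,\dots,h_j$ with $2\deg p+\sum_i\omega(h_i)\le2d$.

Evaluation at an execution is feasible, so $\gamma_d(g)\le\gamma^*$. Problem (4) contains the constraints of level $d$ of the Lasserre hierarchy. It also contains every valid linear inequality on at most $2d$ neurons and their pre-activations. Already for $d=1$, the matrices $P_i=\mathcal L[\mathbf{x}_i\mathbf{x}_i^\mathsf{T}]$ satisfy the layer SDP with the best possible neuron bounds, and all RLT products of two such bounds. An upper bound on $\gamma_d(g)$ therefore applies to all these relaxations with the same cuts.

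The following lemma is our tool for proving such upper bounds. It is the usual substitution argument for sum-of-squares reductions, extended to (4b) and (4c). Let $\mathcal N$ be the linear span of $\{\chi_C:C\in\Phi\}$.

**Lemma 4.** *Suppose that a map $s\mapsto\mathbf{x}(s)$ from $\{\pm1\}^r$ to $\mathcal G$ has the following properties:*

1. *Each coordinate is either affine in $s$, or belongs to $x_L$ and equals some $\chi_C$.*
2. *Each $g_i(\mathbf{x}(s))$ is a constant plus an element of $\mathcal N$.*
3. *$F(\mathbf{x}(s))$ is an element of $\mathcal N$.*

*Then $\gamma_d(g)\le0$.*

*Proof.* Put $\mathcal L[p]=\tilde{\mathbb E}[p(\mathbf{x}(s))]$. Substitution at most triples degrees, so $\mathcal L$ is well defined. Since $\mathbf{x}(s)\in\mathcal G$, it satisfies (4a).

Let $h$ be valid. By the first property,

$$
h(\mathbf{x}(s))=h_0(s)+\sum_{a\notin S}\lambda_as_a,
$$

where $h_0$ depends only on a set $S$ of at most $3\omega(h)$ variables. Minimising over the variables outside $S$ shows that $h_0\ge\sum_{a\notin S}|\lambda_a|$. Thus

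$$
h(\mathbf{x}(s))=\Big(h_0(s)-\sum_{a\notin S}|\lambda_a|\Big)+\sum_{a\notin S}(|\lambda_a|+\lambda_as_a)
$$

is a sum of non-negative functions of at most $3\omega(h)$ variables each. Each of them is the square of a function of degree at most $3\omega(h)$. The product in (4b) therefore becomes a sum of squares of functions of degree at most $3\deg p+3\sum_i\omega(h_i)\le6d$. This proves (4b).

Finally, $\tilde{\mathbb E}[\chi_C^2]=0$ for all $C\in\Phi$. By Cauchy–Schwarz, $\tilde{\mathbb E}[q]=\tilde{\mathbb E}[q^2]=0$ for all $q\in\mathcal N$. This gives (4c) and $\mathcal L[F]=0$. □

## A Lower Bound for Two Hidden Layers

The network must be fixed before the cuts are chosen. We therefore give it selector inputs, which can place $\Phi$ on any $r$ of the other inputs.

**The Network.** Let $n\ge2r$ and $N=n-r$. The inputs are $u\in[-2r,2r]^N$ and $w\in[1,N]^r$. The first hidden layer consists of the neurons $u_i^\pm=\mathrm{ReLU}(\pm u_i)$ and the two summands of each

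$$
o_{ai}=\mathrm{ReLU}(2w_a-2i-1)+\mathrm{ReLU}(2i-2w_a-1),\qquad a\in[r],\ i\in[N].
$$

Thus $o_{ai}=\max\{0,2|w_a-i|-1\}$. For each $C\in\Phi$ and $\mathbf i=(i_1,i_2,i_3)\in[N]^3$, the second hidden layer has the neuron

$$
y_{C,\mathbf i}=\mathrm{ReLU}\Big(1-\sum_{m=1}^3\big(u_{i_m}^{\varepsilon_m}+o_{a_mi_m}\big)\Big).
$$

The objective is $F=|\Phi|^{-1}\sum_{C,\mathbf i}y_{C,\mathbf i}$. There are $O(dn^3)$ neurons. After rescaling the box to $[0,1]^n$, all weights and biases have magnitude $O(n)$.

**Theorem 5.** *Let $d\ge1$ and $n\ge2c_1d$. The instance above satisfies $1/10\le F\le8$ on all executions. For every affine map $g$ with $k\le n-2c_1d$ components,*

$$
\gamma_d(g)=0 .
$$

*Proof.* *Range of $F$.* Fix an input. For each $a$, let $i(a)$ be an integer nearest to $w_a$, so that $o_{a,i(a)}=0$. Let $s_a$ be the sign of $u_{i(a)}$, chosen arbitrarily at zero. If $s$ violates $C$, then $y_{C,\mathbf i}=1$ for $\mathbf i=(i(a_1),i(a_2),i(a_3))$. Lemma 1 gives $F\ge1/10$.

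For each $a$, at most two indices $i$ have $o_{ai}<1$. So at most eight neurons per clause are non-zero, and each is at most $1$. Hence $F\le8$.

*Choice of the compensating inputs.* Since $u_i=u_i^+-u_i^-$, on $\mathcal G$ we can write

$$
g=\sum_{i=1}^N\big(u_i^+\alpha_i^++u_i^-\alpha_i^-\big)+\psi(w)+\text{(a linear function of }y), \tag{5}
$$

with $\alpha_i^\pm\in\mathbb R^k$. Consider the sets $A\subseteq[N]$ with signs $(\sigma_i)_{i\in A}$ for which the vectors $\alpha_i^{\sigma_i}$ are linearly independent. Choose one with $|A|$ as large as possible. Subject to this, maximise the volume spanned by these vectors, as in the proof of Auerbach's lemma.

For $j\notin A$ and either sign $\sigma$, the maximality of $|A|$ gives

$$
\alpha_j^\sigma=\sum_{i\in A}\lambda_{ij}^\sigma\,\alpha_i^{\sigma_i}.
$$

Replacing $(i,\sigma_i)$ by $(j,\sigma)$ multiplies the volume by $|\lambda_{ij}^\sigma|$. Hence $|\lambda_{ij}^\sigma|\le1$.

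*The map.* Since $|A|\le k\le N-r$, there are distinct indices $j_1,\dots,j_r\notin A$. Given $s$, set

$$
w_a=j_a,\qquad u_{j_a}=s_a,\qquad u_i=\sigma_i\Big(r-\sum_{a=1}^r\lambda_{ij_a}^{s_a}\Big)\quad(i\in A),
$$

and set all other $u_i$ to zero. The bracket lies in $[0,2r]$. So the input lies in the box, $u_i^{\sigma_i}$ equals the bracket, and $u_i^{-\sigma_i}=0$. Every function of a single $s_a$ is affine. Hence all inputs and first-layer neurons are affine in $s$.

We have $o_{aj_a}=0$, and $o_{ai}\ge1$ for $i\ne j_a$. Therefore $y_{C,\mathbf i}=\chi_C(s)$ if $\mathbf i=(j_{a_1},j_{a_2},j_{a_3})$, and $y_{C,\mathbf i}=0$ otherwise. The first sum in (5) equals

$$
\sum_a\alpha_{j_a}^{s_a}+\sum_{i\in A}\Big(r-\sum_a\lambda_{ij_a}^{s_a}\Big)\alpha_i^{\sigma_i}=r\sum_{i\in A}\alpha_i^{\sigma_i},
$$

which does not depend on $s$. Lemma 4 now gives $\gamma_d(g)\le0$. The reverse inequality follows from $\mathcal L[y_{C,\mathbf i}]\ge0$. □

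The value $0$ is the bound obtained by observing that ReLU outputs are non-negative. On this instance, neither the hierarchy nor the best $n-2c_1d$ cuts improve on that observation.

## A Lower Bound for One Hidden Layer

Without a second layer, we enforce $|u_i|\ge1$ by a tent-shaped penalty whose width $\tau_i$ is another linear function of the input. Crossing a tent changes the Jacobian of the cuts by a matrix of rank up to two. We must therefore find many indices $i$ for which $u_i$ and $\tau_i$ can be moved independently within the kernel of this Jacobian.

**Auxiliary Linear Algebra.** Throughout, $N$ is larger than an absolute constant, $\ell=\lceil4\sqrt N\rceil$, and $2r+\ell\le N$. The first lemma rests on a quantitative rigidity property, in the spirit of Valiant (1977): changing the diagonal of a random matrix creates only $O(\sqrt N)$ very small singular values.

**Lemma 6.** *There are $t_1,\dots,t_N\in\mathbb R^N$ and $t'_1,\dots,t'_N\in\mathbb R^{2r}$, all of norm at most $N$, with the following properties:*

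1. *For every $H\subseteq[N]$ of size $r$ and every $b\in\mathbb R^H$, some $z$ with $\|z\|\le N^4\|b\|_\infty$ satisfies $t_j'^{\mathsf T}z=b_j$ for all $j\in H$.*
2. *For every subspace $E\subseteq\mathbb R^N$ of dimension at least $2r+\ell$, there are a set $H$ of size $r$ and vectors $\xi_j,\zeta_j\in E$ of norm at most $N^9$ such that $(\xi_j,\zeta_j)_{j\in H}$ is biorthogonal to $(e_j,t_j)_{j\in H}$.*

*Proof.* Take independent standard Gaussian vectors. With probability $1-o(1)$, the matrices $T$ and $T'$ with these rows have norm at most $N$. We use the following bound. A standard Gaussian vector lies within distance $\theta$ of a fixed affine subspace of codimension at least $m$ with probability at most $\theta^m$.

*First property.* There are at most $N^r$ pairs $(j,H)$ with $j\in H$. For each pair, $t'_j$ lies within $N^{-3}$ of the span of the other $r-1$ vectors with probability at most $N^{-3r}$. With probability $1-o(1)$ this happens for no pair. Then all dual basis vectors have norm at most $N^3$, and the property follows.

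*A rigidity claim.* Put $\delta=N^{-4}$. For a subspace $E'$ with orthogonal projector $\Pi$, let $\mathrm{area}_i(E')$ be the area spanned by $\Pi e_i$ and $\Pi t_i$. We claim that, with probability $1-o(1)$,

$$
\max_i\mathrm{area}_i(E')>\delta^2\quad\text{whenever }\dim E'\ge\ell. \tag{6}
$$

Suppose that $\|T\|\le N$ and that $E'$ violates (6). Let $J=\{i:\|\Pi e_i\|>\delta\}$. For $i\notin J$, put $\mu_i=e_i$. For $i\in J$, there is $\lambda_i$ with $|\lambda_i|\le N/\delta$ and $\|\Pi(t_i-\lambda_ie_i)\|\le\delta$. Round $\lambda_i$ towards zero to a multiple of $\delta$, and put $\mu_i=t_i-\lambda_ie_i$. In both cases $\|\Pi\mu_i\|\le2\delta$.

The square matrix $M$ with rows $\mu_i^\mathsf{T}$ thus has $\ell$ singular values that are at most $2\delta\sqrt N$. So there is an $\ell$-dimensional space $Y$ on which $\|M^\mathsf{T}\nu\|\le2\delta\sqrt N\|\nu\|$. For $j\notin J$ we have $(M^\mathsf{T}\nu)_j=\nu_j+\sum_{i\in J}\nu_iT_{ij}$. Consequently, every $\nu\in Y$ satisfies

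$$
\|\nu\|\le2\delta\sqrt N\|\nu\|+(N+1)\|\nu_J\|,\qquad\text{and so}\qquad\|\nu\|\le2N\|\nu_J\|.
$$

In particular, the rows indexed by $J$ of a basis matrix of $Y$ have rank $\ell$. Choose $\ell$ of them, indexed by $S\subseteq J$, with the largest absolute determinant. By Cramer's rule, for each $j\in S$ there is $\nu\in Y$ with $\nu_j=1$, $\nu_{S\setminus\{j\}}=0$ and $\|\nu_J\|_\infty\le1$. It satisfies $\|M^\mathsf{T}\nu\|\le4\delta N^2\le1/N$. Hence

$$
\mathrm{dist}\big(\mu_j,\ \mathrm{span}\{\mu_i:i\notin S\}\big)\le1/N\quad\text{for all }j\in S. \tag{7}
$$

Now fix $J$, the rounded $\lambda_i$ and $S$, and condition on the $t_i$ with $i\notin S$. The span in (7) has codimension at least $\ell$. The $\ell$ vectors $\mu_j$, $j\in S$, are independent shifted Gaussians. So (7) has probability at most $N^{-\ell^2}\le N^{-16N}$. There are at most $(3N^9)^N2^N$ choices of $(J,\lambda,S)$, and a union bound proves the claim.

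*Second property.* Fix vectors satisfying the norm bounds, the first property and (6). Given $E$, let $V(H)$ be the $2|H|$-dimensional volume spanned by the projections of $e_j,t_j$, $j\in H$, onto $E$. Put $V(\emptyset)=1$ and

$$
E_H=\{u\in E:e_j^\mathsf{T}u=t_j^\mathsf{T}u=0\text{ for all }j\in H\}.
$$

For $i\notin H$ we have $V(H\cup\{i\})=V(H)\,\mathrm{area}_i(E_H)$.

Choose $H$ to maximise $V(H)\delta^{-2|H|}$. Then $\mathrm{area}_i(E_H)\le\delta^2$ for $i\notin H$, and this area is zero for $i\in H$. By (6), $\dim E_H<\ell$, and so $|H|>r$.

Maximality also gives $\mathrm{area}_j(E_{H\setminus\{j\}})\ge\delta^2$ for $j\in H$. Both sides of this parallelogram have length at most $N$. Thus each of the $2|H|$ projected vectors has distance at least $\delta^2/N=N^{-9}$ from the span of the others. Their dual basis lies in $E$ and has norms at most $N^9$. Keep any $r$ indices of $H$. □

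The next lemma plays the role of the volume argument in Theorem 5. Its bound does not depend on the sizes of the given coefficients.

**Lemma 7.** *Let $k\le N-2r-\ell$, $D_\emptyset\in\mathbb R^{k\times N}$ and $\alpha_i,\beta_i\in\mathbb R^k$. For $\Sigma\subseteq[N]$, put*

$$
D_\Sigma=D_\emptyset+\sum_{i\in\Sigma}\big(\alpha_ie_i^\mathsf{T}+\beta_it_i^\mathsf{T}\big).
$$

*There are a set $\Sigma$, a set $H$ of size $r$, and vectors $\xi_j,p_j,p'_j$, $j\in H$, of norm at most $4N^{31}$, with the following properties:*

1. *$D_\Sigma\xi_j=0$, $D_\Sigma p_j=\alpha_j$ and $D_\Sigma p'_j=\beta_j$.*
2. *The forms $e_i^\mathsf{T}$ and $t_i^\mathsf{T}$, $i\in H$, vanish on all these vectors, except that $e_j^\mathsf{T}\xi_j=1$.*

*Proof.* Let $\rho$ be the largest rank of any $D_\Sigma$. Let $\mathrm{vol}$ denote the product of the $\rho$ largest singular values of a matrix, with value $1$ if $\rho=0$. Choose $\Sigma$ to maximise $\mathrm{vol}(D_\Sigma)$. Then $D=D_\Sigma$ has rank $\rho$. Apply Lemma 6 to $E=\ker D$ to obtain $H$, $\xi_j$ and $\zeta_j$.

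Fix $j\in H$. Let $D'$ be the matrix obtained by changing the membership of $j$ in $\Sigma$, so that $D'=D\pm(\alpha_je_j^\mathsf{T}+\beta_jt_j^\mathsf{T})$. Define the $N\times(N+1)$ matrix

$$
Z=\big[\,I-\xi_je_j^\mathsf{T}-\zeta_jt_j^\mathsf{T},\ \ \xi_j\,\big].
$$

Biorthogonality and $D\xi_j=D\zeta_j=0$ give $D'Z=[D,\pm\alpha_j]$. This matrix has rank at most $\rho$. Hence $\pm\alpha_j=Dp$ for some $p\perp\ker D$. A thin singular value decomposition of $D$ then gives

$$
\mathrm{vol}(D'Z)=\mathrm{vol}([D,Dp])=\mathrm{vol}(D)\sqrt{1+\|p\|^2}.
$$

The matrix $Z-[I,0]$ has rank at most two, so at most two singular values of $Z$ exceed $1$. Also $\|Z\|\le2N^{10}$. Products of leading singular values are submultiplicative, and therefore

$$
\mathrm{vol}(D'Z)\le4N^{20}\,\mathrm{vol}(D')\le4N^{20}\,\mathrm{vol}(D).
$$

So $\alpha_j$ has a preimage under $D$ of norm at most $4N^{20}$. Taking $\zeta_j$ as the last column of $Z$ gives the same for $\beta_j$.

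To obtain $p_j$ and $p'_j$, multiply these preimages by $Q=I-\sum_{i\in H}(\xi_ie_i^\mathsf{T}+\zeta_it_i^\mathsf{T})$. This matrix satisfies $DQ=D$, $\|Q\|\le N^{11}$, and $e_i^\mathsf{T}Q=t_i^\mathsf{T}Q=0$ for $i\in H$. □

**The Network.** Let $N=n-4r$ and $R=N^{41}$. The inputs are $u\in\mathbb R^N$, $z\in\mathbb R^{2r}$ and $w,w'\in\mathbb R^r$, with all coordinates in $[-N^6R,N^6R]$. Define the affine functions

$$
\tau_i=N^{-8}\big(t_i^\mathsf{T}u+t_i'^{\mathsf T}z\big),\qquad o_{ai}=5R\,(w'_a-2iw_a+i^2),
$$

for $i\in[N]$ and $a\in[r]$. Put

$$
\begin{aligned}
B_i&=\mathrm{ReLU}(u_i+\tau_i)-2\,\mathrm{ReLU}(u_i)+\mathrm{ReLU}(u_i-\tau_i),\\
\Gamma_a&=\min_i o_{ai}+\sum_i\mathrm{ReLU}(-o_{ai}),\\
G_{ai}&=\mathrm{ReLU}(1-\tau_i-o_{ai}),\\
y_{C,\mathbf i}&=\mathrm{ReLU}\Big(-2-\sum_{m=1}^3\big(\varepsilon_mu_{i_m}+o_{a_mi_m}\big)\Big),\\
F&=\sum_{C,\mathbf i}y_{C,\mathbf i}+\sum_{a,i}G_{ai}+3\sum_iB_i+2\sum_a\Gamma_a .
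\end{aligned}
$$

The sequence $o_{ai}$ is convex in $i$, so

$$
\min_io_{ai}=\mathrm{ReLU}(o_{a1})-\mathrm{ReLU}(-o_{a1})-\sum_{i<N}\mathrm{ReLU}(o_{ai}-o_{a,i+1}).
$$

Thus $F$ is computed by one hidden layer of $O(dn^3)$ neurons. After rescaling the box to $[0,1]^n$, the weights and biases are real numbers of magnitude $n^{O(1)}$.

**Theorem 8.** *There is a constant $c_2$ such that the following holds whenever $d\ge1$ and $n\ge c_2(d+\sqrt n)$. The instance above has $\gamma^*\ge1$. For every affine map $g$ with $k\le n-c_2(d+\sqrt n)$ components,*

$$
\gamma_d(g)\le0 .
$$

*Proof.* Take $c_2\ge\max\{6c_1,5\}$ sufficiently large. Then $N\ge n/3\ge c_2^2/3$ is large, and $0\le k\le N-2r-\ell$.

*The true minimum.* We have $B_i=\max\{0,|\tau_i|-|u_i|\}$ and $\Gamma_a\ge\max\{0,\min_io_{ai}\}$. So every term of $F$ is non-negative. Fix an input, and let $i(a)$ minimise $o_{ai}$. Then

$$
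|u_{i(a)}|\ge\tau_{i(a)}-B_{i(a)}\ge1-\Gamma_a-G_{a,i(a)}-B_{i(a)}.
$$

The signs of the $u_{i(a)}$ violate some clause $C$. For $\mathbf i=(i(a_1),i(a_2),i(a_3))$ we obtain

$$
y_{C,\mathbf i}\ge-2+\sum_m\big(|u_{i(a_m)}|-\Gamma_{a_m}\big)\ge1-\sum_m\big(2\Gamma_{a_m}+G_{a_m,i(a_m)}+B_{i(a_m)}\big).
$$

The $a_m$ are distinct, and each $B_i$ occurs at most three times. Hence $F\ge1$.

*Decomposition of the cuts.* On $\mathcal G$ we can write

$$
g=D_\emptyset u+\sum_i\phi_i(u_i,\tau_i)+\psi(z,w,w')+\text{(a linear function of }G,y), \tag{8}
$$

where $\phi_i$ collects the three neurons of $B_i$. For suitable $\alpha_i,\beta_i\in\mathbb R^k$,

$$
\phi_i(u_i,\tau_i)=\begin{cases}0&\text{if }u_i\le-|\tau_i|,\\ u_i\alpha_i+N^8\tau_i\beta_i&\text{if }u_i\ge|\tau_i|.\end{cases} \tag{9}
$$

Apply Lemma 7, and write $D=D_\Sigma$ and $H=\{j_1,\dots,j_r\}$. For $j\in H$ and $\sigma=\pm1$, put

$$
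\Delta_j(\sigma)=\phi_j(\sigma,1)-\mathbf 1_{j\in\Sigma}\,(\sigma\alpha_j+N^8\beta_j).
$$

By (9), this vector is $0$ or $\alpha_j\pm N^8\beta_j$. Let $q_j(\sigma)$ be $0$ or $p_j\pm N^8p'_j$ accordingly, so that $Dq_j(\sigma)=\Delta_j(\sigma)$.

*The map.* Let $u^0_i$ equal $0$ on $H$, $R$ on $\Sigma\setminus H$, and $-R$ elsewhere. By Lemma 6, choose $z$ with

$$
t_j'^{\mathsf T}z=N^8-t_j^\mathsf{T}u^0\qquad(j\in H).
$$

The right-hand sides have magnitude at most $N^2R$, so we may take $\|z\|\le N^6R$. Set $w_a=j_a$, $w'_a=j_a^2$ and

$$
u(s)=u^0+\sum_{a=1}^r\big(s_a\xi_{j_a}-q_{j_a}(s_a)\big).
$$

We have $\|u(s)-u^0\|\le5rN^{39}\le R/2$, so the input lies in the box. Moreover,

$$
|\tau_i|\le N^{-7}\big(\|u(s)\|+\|z\|\big)\le R/2\qquad\text{for all }i.
$$

For $i\notin H$, it follows that $u_i(s)$ has the sign of $u_i^0$ and that $|\tau_i|\le|u_i(s)|\le3R/2$. For the indices in $H$, Lemma 7 gives $u_{j_a}(s)=s_a$ and $\tau_{j_a}=1$. In both cases $B_i=0$, and its three neurons are affine in $s$.

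Next, $o_{ai}=5R(i-j_a)^2$. So the neurons of $\Gamma_a$ are constant, and $\Gamma_a=0$. Every $G_{ai}$ vanishes. We have $y_{C,\mathbf i}=\chi_C(s)$ for $\mathbf i=(j_{a_1},j_{a_2},j_{a_3})$. Every other $y_{C,\mathbf i}$ vanishes, because its pre-activation is at most $-2+9R/2-5R$. This establishes the first and third properties of Lemma 4.

Finally, by (9) and the definition of $\Delta_j$, the first two terms of (8) equal

$$
Du(s)+\sum_{i\in\Sigma}\beta_i\,t_i'^{\mathsf T}z+\sum_a\Delta_{j_a}(s_a)=Du^0+\sum_{i\in\Sigma}\beta_i\,t_i'^{\mathsf T}z .
$$

This does not depend on $s$. The second property of Lemma 4 follows, and so $\gamma_d(g)\le0$. □

**Application to NN Verification.** Let $k_L(n,d)$ be the least $k$ with the following property: every robust instance with $n$ inputs and $L$ hidden layers has $\gamma_d(g)>0$ for some affine $g$ with at most $k$ components.

**Corollary 9.** *For all $n,d\ge1$ and $L\ge2$,*

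$$
n-2c_1d<k_L(n,d)\le n,\qquad n-c_2(d+\sqrt n)<k_1(n,d)\le n .
$$

*In particular, $k_L(n,d)=(1-o(1))n$ for every $L\ge1$ when $d=o(n)$.*

*Proof.* Proposition 2 gives the upper bounds. The lower bounds are trivial when their left-hand sides are negative. Otherwise, subtract $1/20$ from the objective of Theorem 5 and $1/2$ from that of Theorem 8. Both instances remain robust, and their relaxation values become negative.

For $L>2$, rescale the box to $[0,1]^n$ and put $L-2$ identity layers in front of the network of Theorem 5. The new neurons are copies of the inputs, so the proof applies unchanged. □

The non-convex layer SDP uses only two cuts on the shifted instance of Theorem 5. For $n\ge2c_1d+2$, its value is therefore $-1/20$ for every choice of $v_0,v_1$, with or without RLT cuts. The true margin is at least $1/20$. The iterates of `IterSDP` never exceed the value of the relaxation (Lan, Zheng, and Lomuscio 2023, Theorem 5), so no number of iterations verifies this instance.

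## Conclusions

We determined, to first order, the worst-case number of zero-variance cuts needed to verify a ReLU network. At every depth and every level $d=o(n)$, the best affine cuts save only $o(n)$ constraints compared with fixing all $n$ inputs. We make no optimality claim for the lower-order terms $O(d)$ and $O(\sqrt n)$. The networks are constructed for the purpose, so the results are compatible with the gains observed on trained models.

The lower bounds concern a single list of cuts on the inputs and neuron values of the given network. They do not cover cuts on higher-degree monomials, cuts on added variables, or different cuts in different branches of a search tree. Proposition 3 shows that some such restriction is necessary, since activation bits reduce the number of cuts to one per layer.
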